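# Exponential Iteration Lower Bounds for CFR on the Public Information Representation of Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The public information representation of Carminati et al. turns an adversarial team game into a two-player zero-sum game in which a coordinator prescribes an action for every private state of the team. Its size, which is the cost of one iteration of counterfactual regret minimization (CFR), has been studied closely. We show that the *number* of iterations is a second exponential cost.

Unless all prescriptions at a decision are tied in the first iteration, CFR, CFR+ and their standard linear and discounted variants can raise the probability of a prescription above its uniform initial value only by a factor polynomial in time. This holds in every game and against every opponent. In three-player Kuhn poker with $k$ ranks and the opponent seated last, these algorithms therefore need $2^{\Omega(k)}$ iterations to reach a fixed accuracy. The bound holds on the basic, pruned and folded representations and on the team belief DAG. Predictive CFR+ needs exponentially many iterations on a simpler game. With $S$ private states and binary team actions, simultaneous CFR can need $2^{(1-\eta)S}$ iterations at a constant accuracy depending on $\eta>0$, and this exponent is optimal.

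The cost is avoidable. Splitting each prescription into successive choices at most doubles the representation and makes the number of simultaneous CFR iterations polynomial in the original game.

## 1 Introduction

In an adversarial team game (ATG), agents with a common payoff and different information play against an opponent. If they can agree on a random joint plan before playing, the natural solution is the team-maxmin equilibrium with correlation (TMECor), which is NP-hard to compute [3]. Carminati, Cacciamani, Ciccone and Gatti [1, 2] convert an ATG into a two-player zero-sum game by replacing the team with a coordinator. One purpose of the conversion is to let standard solvers run unchanged. They solve converted Kuhn and Leduc poker with Linear CFR+, and they ask whether better abstractions can make the approach faster.

The running time of such a solver is the size of the representation times the number of iterations. Pruning and folding reduce the first factor. We study the second. The usual guarantee on it is exponential in the number of private states, but CFR typically does far better than its guarantee. Here the exponential dependence is real, and it already appears in a standard benchmark.

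**Related works.** The coordinator goes back to Nayyar et al. [4]. The team belief DAG (TB-DAG) [5, 6] can be exponentially smaller than the converted game, and it is solved with discounted or predictive CFR. These works give upper bounds on the number of iterations. We know of no earlier lower bound for this setting.

Slow convergence of regret matching has been studied in other senses. Farina et al. [13] examine the dependence on the number of iterations in small matrix games. Anagnostides et al. [12] construct potential games in which regret matching needs exponential time because of accumulated negative regret. That mechanism disappears for regret matching+, whereas ours does not.

We borrow three ideas. The norm of the positive regrets never decreases [11, Lemma 3.1; 12]. This fact was used there to prove convergence, and we use it as an obstruction. Regret bounds in terms of a comparator's divergence from a prior are known for related algorithms [14]. Replacing a large action by a sequence of small ones is a familiar device [15].

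**Original contributions.**

- We bound how fast the main CFR variants can leave the uniform distribution at any decision without an initial tie (Theorem 1).
- For games without such ties, we obtain upper and lower bounds on the iterations of simultaneous CFR and CFR+ in terms of one quantity of the instance (Theorem 2). The lower bound is attained and the upper bound is approached, in the exponent (Theorems 5 and 6).
- On the representations of [1], again without ties, we show that the coordinator does no better than random play for a time exponential in the ratio of equally likely private states to public states (Theorem 3).
- We prove exponential lower bounds for Kuhn poker with the opponent last (Theorem 7), and for predictive CFR+ on a simpler game (Theorem 5).
- We show that a representation at most twice as large needs only polynomially many iterations of simultaneous CFR or CFR+ (Theorem 4).

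All proofs are in Appendix A.

## 2 Preliminaries

**Adversarial Team Games and Their Representations.** We consider finite ATGs in the setting of [1, 2]. Every player has perfect recall, the order of moves is known to whoever acts (public turn-taking), and the team's actions are seen by the whole team. Unless stated otherwise, the team's payoff $u$ lies in $[0,1]$, and the opponent minimizes it. The original game has $N$ information sets (infosets), each with at most $A$ actions. Its TMECor value is $v$.

A *representation* gives the coordinator a tree or DAG of decision points. A decision point $J$ carries a nonempty set $\mathcal I(J)$ of team infosets. Its actions are the *prescriptions* $\Gamma\in\mathcal P_J=\prod_{I\in\mathcal I(J)}A(I)$, where $A(I)$ is the action set of $I$. We require two properties.

1. The opponent's infosets are unchanged. The coordinator's pure strategies induce the same outcomes as the team's joint pure plans.
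2. The decision points to which one pure strategy plays have disjoint sets $\mathcal I(J)$.

In the *basic* representation [1], $\mathcal I(J)$ contains all infosets of a public state. The *pruned* and *folded* representations discard those that contradict earlier prescriptions. In all three, a pure strategy plays to at most one decision point per public state. The TB-DAG [5] also merges equivalent decision points and separates groups of histories that the team can tell apart. We call these four the *standard representations*.

A behavioral strategy $x$ specifies a distribution $x_J$ on each $\mathcal P_J$. We write $x(J)$ for the probability that $x$ plays to $J$. The strategy is *$\varepsilon$-optimal* if $\min_y u(x,y)\ge v-\varepsilon$. This is necessary for a profile $(x,y)$ to have duality gap at most $\varepsilon$.

**Counterfactual Regret Minimization.** At iteration $t$, decision point $J$ plays $x_J^t$ and receives a vector $u_J^t\in[0,1]^{\mathcal P_J}$. The entry $u_J^t(\Gamma)$ is the expected payoff collected on plays through $J$ when the coordinator plays to $J$, issues $\Gamma$ and continues with $x^t$. Put $r_J^t=u_J^t-\langle x_J^t,u_J^t\rangle$.

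We drop the index $J$ when it is clear. The symbols $\mathbb E$ and $\Pr$ refer to a uniform prescription, $\|f\|^2=\mathbb E f^2$, and $[f]_+=\max\{f,0\}$.

Start from $R^0=0$, play $x^t\propto[R^{t-1}]_+$ (uniformly if this vector is zero), and update

$$R^t=a_t\,[R^{t-1}+r^t]_+-b_t\,[-R^{t-1}-r^t]_+,\qquad \tfrac{t}{t+1}\le a_t\le1,\quad 0\le b_t\le 1. \tag{1}$$

This rule includes:

- CFR [7], with $a_t=b_t=1$;
- CFR+ [8], with $a_t=1$ and $b_t=0$;
- Linear CFR, Linear CFR+ and Discounted CFR with $\alpha\ge1$ [9].

Let $\mathcal F$ consist of all rules (1) together with the predictive rule IR-PRM+ [11], started uniformly and with any predictions in $[0,1]$. We recall that rule in Appendix A.1.

Predictive CFR+ [10] is not in $\mathcal F$. It updates $R^t$ as CFR+ does, but plays $x^{t+1}\propto[R^t+r^t]_+$ when it predicts the previous utility vector.

An *output after $T$ iterations* is any convex combination of $x^1,\dots,x^T$ in sequence form. This includes the last iterate and all weighted averages. For CFR or CFR+ in self-play with simultaneous updates, $T(\varepsilon)$ denotes the first iteration at which the uniform average is $\varepsilon$-optimal.

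## 3 How Fast Can the Coordinator Learn?

**Definition 1.** A distribution on $\mathcal P_J$ is *$D$-smooth* if it gives each prescription probability at most $D/|\mathcal P_J|$. A strategy is $D$-smooth if it is $D$-smooth at every decision point. Let $D(\varepsilon)$ be the least $D$ for which some $D$-smooth strategy is $\varepsilon$-optimal.

**Definition 2.** The *initial spread* at $J$ is $\gamma_J=\|[u_J^1-\mathbb E u_J^1]_+\|$. Let $\gamma\le 1$ be its minimum over the decision points, omitting those at which all prescriptions have equal utility under every profile.

Thus $\gamma_J=0$ only if *all* prescriptions at $J$ are tied in the first iteration. If changing the action of a single infoset changes $u_J^1$ by $\lambda$, then

$$\gamma_J\ge\lambda/(2A). \tag{2}$$

**Theorem 1 (Speed limit).** Let $\gamma_J>0$, and let the later utility vectors at $J$ be arbitrary in $[0,1]^{\mathcal P_J}$. Every output after $T$ iterations is $D$-smooth at $J$, where

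- $D=(T/\gamma_J)^2$ for CFR and CFR+;
- $D=(3T^2/\gamma_J)^2$ for every algorithm in $\mathcal F$.

Smoothness is very restrictive on a product set. Let $\mu$ be $D$-smooth with marginals $\mu_I$. Subadditivity of entropy gives

$$\sum_{I\in\mathcal I(J)}\mathrm{KL}(\mu_I\,\|\,\mathrm{unif})\le \mathrm{KL}(\mu\,\|\,\mathrm{unif})\le\ln D. \tag{3}$$

So after $T$ iterations, all private states at $J$ share a budget of $O(\log(T/\gamma_J))$ nats.

For example, take 1326 private states with three actions each, as in a hold'em opening, and fix a desired action for each state. Raising its average probability from $1/3$ to $0.6$ requires $\ln D>196$. CFR+ needs more than $10^{42}\gamma_J$ iterations to do so, however cheaply the iterations are implemented.

Smoothness is also sufficient for convergence.

**Theorem 2 (Instance-wise bounds).** For CFR and CFR+ on any representation of any ATG,

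$$\gamma\sqrt{D(\varepsilon)}\;\le\;T(\varepsilon)\;\le\;\Big\lceil \frac{4N^2\max\{D(\varepsilon/2),A\}}{\varepsilon^2}\Big\rceil .$$

The next result shows that $D(\varepsilon)$ is large for a simple reason. Let $p(I)$ be the largest probability with which any strategy profile reaches $I$. Define

$$\delta=\sum_s\max_{I\subseteq s}p(I),$$

where $s$ ranges over the public states in which the team acts. If there are $\ell$ such states and each member is initially dealt one of $S$ equally likely private states, then $\delta\le\ell/S$.

**Theorem 3 (No better than random play).** Consider the basic, pruned or folded representation, with $\gamma>0$. Let $x$ be an output of an algorithm in $\mathcal F$ after $T$ iterations, and let $x^{\mathrm{unif}}$ choose every team action uniformly. For every opponent strategy $y$,

$$|u(x,y)-u(x^{\mathrm{unif}},y)|\le\sqrt{\delta\ln(3T^2/\gamma)} .$$

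Hence any constant advantage over random play takes $\sqrt\gamma\,e^{\Omega(S/\ell)}$ iterations in such a game.

## 4 Split Representation

The obstruction comes from choosing a whole prescription at once. Given a representation, replace each decision point with infosets $I_1,\dots,I_m$ by a small tree. The coordinator chooses $\Gamma(I_1)$, then $\Gamma(I_2)$, and so on, remembering the earlier choices. Infosets with a single action are skipped. Nobody else moves or observes anything in between. We call the result the *split representation*. The coordinator can still correlate the entries of a prescription arbitrarily.

**Theorem 4.** Splitting yields a representation of the same game with at most twice as many edges. On it, CFR and CFR+ with simultaneous updates and uniform averaging have duality gap at most $N\sqrt{A/T}$ after $T$ iterations.

Here $N$ and $A$ refer to the *original* game, so $N^2A/\varepsilon^2$ iterations suffice.

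## 5 Evaluation on Explicit Games

### 5.1 Impact of Prescriptions on Parametric Games

In the *guessing game*, member 1 privately observes a uniform state in $\{1,\dots,S\}$ and plays $+1$ or $-1$. The payoff is $1$ for $+1$ and $0$ for $-1$. Member 2 sees the action but not the state, and then makes a move that does not affect the payoff. The opponent never moves.

CFR on the original game plays optimally from its second iteration. Every standard representation starts with a decision among $2^S$ prescriptions. Let $H_2$ denote the binary entropy.

**Theorem 5.** On every standard representation of the guessing game, the following hold.

(a) Fix $\varepsilon\in(0,1/2)$ and put $\kappa=1-H_2(\varepsilon)$. Then $D(\varepsilon)=2^{\kappa S+o(S)}$, and $T(\varepsilon)=2^{\kappa S/2+o(S)}$ for CFR and CFR+.

(b) No output of predictive CFR+ after fewer than $e^{S/30-1}$ iterations is $1/6$-optimal.

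Part (a) attains the lower end of Theorem 2. An active opponent can push CFR to the upper end.

**Theorem 6.** For every $\eta>0$ there are $\varepsilon>0$ and a family of ATGs with $O(S)$ nodes, binary team actions and at most $S+1$ team infosets per public state, with the following property. On every standard representation, simultaneous CFR has $T(\varepsilon)\ge2^{(1-\eta)S}$ for all large $S$.

For games with these parameters $D(\varepsilon/2)\le2^{S+1}$, so Theorem 2 shows that the exponent cannot exceed $1$. The representations of the games in Theorem 6 have size $2^{S+o(S)}$. Splitting therefore reduces the total running time from at least $2^{(2-\eta)S}$ to $2^{S+o(S)}$.

### 5.2 Application to Team Poker Games

In three-player Kuhn poker with $k$ ranks, each player antes one chip and receives one of $k$ distinct cards. In turn, the players check or bet one chip. After a bet, each of the other two, in cyclic order, calls or folds. The highest remaining card takes the pot.

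Players 1 and 2 form the team, and we measure payoffs in chips. This seating is one of the benchmarks in [1, 5]. Every standard representation starts with a decision among the $2^k$ prescriptions for the opening move.

**Theorem 7.** There is $c>0$ such that the following holds for all large $k$. Consider any representation whose first decision is the choice of a prescription for all $k$ opening infosets. Run any algorithm in $\mathcal F$ for the coordinator against any sequence of opponent strategies whose first member is uniform or a best response to uniform team play. Then no output after at most $2^{ck}$ iterations is $1/25$-optimal.

The condition on the first strategy covers self-play under (1) with simultaneous updates, or with alternating updates in either order. The proof uses only the first decision, so no lossless reduction of the rest of the game helps. In contrast, $N=12k$, and $O(k^2/\varepsilon^2)$ iterations suffice after splitting.

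## 6 Conclusions

Making the converted game smaller does not by itself make regret matching efficient on it. While a whole prescription is a single action, the algorithms in $\mathcal F$ need exponentially many iterations even in Kuhn poker. Splitting prescriptions removes this cost for CFR and CFR+.

The results have three limits. For predictive CFR+ we prove a lower bound only on the guessing game. The constant $c$ that we obtain for Kuhn poker is very small, so Theorem 7 is asymptotic and does not predict the running time on small instances. Finally, the lower bounds concern full-feedback regret matching. They do not cover sampled variants, and multiplicative weights escapes them because its regret depends only on $\log|\mathcal P_J|$.

## A Proofs

### A.1 Proof of Theorem 1 and of (2)

For a nonzero $W\ge0$ we have $\mathbb EW^2\le\max W\cdot\mathbb EW$. The distribution proportional to $W$ is therefore $D$-smooth with

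$$D=\frac{\max W}{\mathbb EW}\le\Big(\frac{\max W}{\|W\|}\Big)^2. \tag{4}$$

Consider rule (1), and put $P^t=[R^t]_+$. Since $x^t\propto P^{t-1}$, the vector $r^t$ is orthogonal to $P^{t-1}$. Hence

$$\|P^{t-1}\|^2=\mathbb E\big[(R^{t-1}+r^t)P^{t-1}\big]\le\|[R^{t-1}+r^t]_+\|\,\|P^{t-1}\|.$$

It follows that $\|P^t\|\ge a_t\|P^{t-1}\|$. Also $\|P^1\|=a_1\gamma_J$, and $\max P^t\le t$ because $r^t\le1$.

For CFR and CFR+ the norm is nondecreasing, so (4) gives

$$x^t\text{ is }\big(t/\|P^\tau\|\big)^2\text{-smooth for all }1\le\tau<t. \tag{5}$$

Taking $\tau=1$ proves the first bound for the iterates. In general, $\|P^{t-1}\|\ge\gamma_J\prod_{\tau<t}a_\tau\ge\gamma_J/t$, so $x^t$ is $(t^2/\gamma_J)^2$-smooth.

IR-PRM+ stores a vector $Q\ge0$. While $Q=0$, it plays uniformly and acts as CFR+. Otherwise, given a prediction $m$, it chooses the scalar $\theta$ for which $Z=Q+m-\theta$ satisfies $\|[Z]_+\|=\|Q\|$. It plays $x\propto[Z]_+$ and, on receiving the utility vector $u$, sets
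$$Q\leftarrow[Z+u-m-\langle x,u-m\rangle]_+.$$

The orthogonality argument above shows that $\|Q\|$ never decreases, so $\|[Z]_+\|\ge\gamma_J$ from the second iteration on. We have $\theta\ge0$, since otherwise $Z>Q$ everywhere. Thus $\max Q$ grows by at most $3$ per iteration, and $\max Z\le3t$. By (4), $x^t$ is $(3t/\gamma_J)^2$-smooth.

The first iterate is uniform, and $\gamma_J\le1$. The behavior of an output at $J$ is a convex combination of $x_J^1,\dots,x_J^T$, and we take it to be uniform if the output never plays to $J$. Convex combinations preserve smoothness, which proves the theorem.

For (2), all later team actions are uniform in the first iteration. So $u_J^1$ is a sum of terms, each depending on a single entry $\Gamma(I)$. Put $f=u_J^1-\mathbb Eu_J^1$, and let $I$ be the infoset in the hypothesis. Then

$$\gamma_J\ge\mathbb E[f]_+=\tfrac12\mathbb E|f|\ge\tfrac12\mathbb E\big|\mathbb E[f\mid\Gamma(I)]\big|\ge\lambda/(2A).\qquad\blacksquare$$

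### A.2 Proofs of Theorems 2 and 4

At the decision points omitted in Definition 2, the strategy stays uniform. If $\gamma>0$, the output after $T$ iterations is therefore $(T/\gamma)^2$-smooth. This gives the lower bound in Theorem 2.

For the upper bound we use the counterfactual decomposition [7, 5]. For every strategy $q$,

$$u(q,y^t)-u(x^t,y^t)=\sum_J q(J)\,\langle q_J,r_J^t\rangle .$$

It follows by induction from the leaves. The advantage of $q$ over $x^t$ at $J$ equals $\langle q_J,r^t_J\rangle$ plus the $q_J$-weighted advantages at the next decision points.

For CFR and CFR+, we have $\sum_{t\le T}r^t\le P^T$. Orthogonality gives $\|P^t\|^2\le\|P^{t-1}\|^2+\|r^t\|^2$, so $\|P^T\|^2\le T$. If $q_J$ is $D$-smooth, its density with respect to the uniform distribution has mean $1$ and maximum at most $D$. Its norm is thus at most $\sqrt D$. By Cauchy–Schwarz,

$$\sum_{t\le T}\langle q_J,r^t_J\rangle\le\sqrt{DT}.$$

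Let the team have $n$ infosets. Property 2 gives $\sum_Jq(J)\le n$, so the regret against any $D$-smooth strategy is at most $n\sqrt{DT}$. Every opponent strategy is $A$-smooth, so her regret is at most $(N-n)\sqrt{AT}$. For the uniform averages $\bar x,\bar y$ and every $D$-smooth $q$, we obtain

$$u(q,\bar y)-\min_y u(\bar x,y)\le N\sqrt{\max\{D,A\}/T}. \tag{6}$$

Taking $q$ to be $\varepsilon/2$-optimal and $D=D(\varepsilon/2)$ completes the proof of Theorem 2.

Splitting preserves properties 1 and 2. Each inserted tree has $|\mathcal P_J|$ leaves and at least two children per internal node, so it has fewer than $2|\mathcal P_J|$ edges. After splitting, every strategy is $A$-smooth. Thus (6) holds for all $q$ with $D=A$, which proves Theorem 4. $\blacksquare$

### A.3 Proof of Theorem 3

Folding only postpones chance moves, so we may work in the basic or pruned tree. By Theorem 1, $x$ is $D$-smooth with $D=(3T^2/\gamma)^2$.

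When play reaches decision point $J$ in infoset $I$, draw the prescription in two steps. First draw $\Gamma(I)$ from its marginal $x_{J,I}$. Then draw the other entries from their conditional distribution, chosen arbitrarily where it is undefined. Let $\mathsf P$ be the resulting law of the play against $y$.

Let $\mathsf Q$ be the law obtained when every first step is made uniform and the second steps are unchanged. Under $\mathsf Q$, the history of the original game is distributed as under $(x^{\mathrm{unif}},y)$. The chain rule gives

$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\sum_J\sum_{I\in\mathcal I(J)}\mathsf P(\text{reach }J\text{ in }I)\,\mathrm{KL}(x_{J,I}\|\mathrm{unif}).$$

The probability of reaching $J$ in $I$ equals $x(J)$ times the probability of doing so under a pure strategy that plays to $J$. It is therefore at most $x(J)p(I)$. The numbers $x(J)$ sum to at most $1$ over the decision points of one public state. By (3), $\mathrm{KL}(\mathsf P\|\mathsf Q)\le\delta\ln D$. Pinsker's inequality bounds the difference in payoff by $\sqrt{\delta\ln D/2}$. $\blacksquare$

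### A.4 Proof of Theorem 5

We first record a consequence of (3) and the concavity of $H_2$. Suppose a $D$-smooth distribution prescribes $-1$, in expectation, to at most a fraction $\lambda<1/2$ of $S$ given binary infosets. Then

$$D\ge2^{(1-H_2(\lambda))S}. \tag{7}$$

Let $X(\Gamma)$ count the entries $+1$. Under the uniform distribution, $X$ is binomial with parameters $S$ and $1/2$. The utility vector at the first decision is $X/S$ in every iteration. The algorithms are scale invariant, so we use $X$ instead. Put $c_t=\langle x^t,X\rangle$ and $\bar c_t=\frac1t\sum_{\tau\le t}c_\tau$.

**(a)** The lower bound on $D(\varepsilon)$ is (7). The uniform distribution on $\{X=\lceil(1-\varepsilon)S\rceil\}$ gives the matching upper bound. By (2), $\gamma\ge1/(4S)$, so Theorem 2 gives the lower bound on $T(\varepsilon)$.

For the upper bound, induction shows that both algorithms satisfy $P^t=t[X-\bar c_t]_+$ and $c_{t+1}\ge\bar c_t$. For CFR+, note that a prescription with $X\le\bar c_t$ gets no positive regret in the next iteration. Put $\Phi_t=\|P^t\|^2$. Since $P^{t+1}$ is supported on $\{X>\bar c_t\}$, orthogonality gives

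$$\Phi_{t+1}\le\Phi_t+S^2\Pr[X>\bar c_t].$$

Suppose that $\bar c_t<(1-\varepsilon)S$ and $S>2/\varepsilon$. The least integer $j>\bar c_t$ is at most $S-1$, and $\Pr[X=j]\le S\Pr[X=j+1]$. Therefore

$$\Phi_t\ge t^2\Pr[X\ge j+1]\ge t^2\Pr[X>\bar c_t]/(2S). \tag{8}$$

Hence $\Phi_{t+1}\le(1+2S^3/t^2)\Phi_t$. Up to $t=S^3$ we have $\Phi_t\le S^2t\le S^5$, and the later factors multiply to at most $e^4$. So $\Phi_t\le e^4S^5$ as long as $\bar c_t<(1-\varepsilon)S$. For such $t$, (8) gives

$$t^2\le\frac{2e^4S^6}{\Pr[X\ge(1-\varepsilon)S]}=2^{\kappa S+o(S)}.$$

**(b)** For $z<S$, let $M(z)>z$ be the mean of $X$ under the distribution proportional to $[X-z]_+$. We claim that $R^t=t[X-\bar c_t]_+$ and $c_t\ge\bar c_t$ for all $t$. This holds at $t=1$. If it holds at $t$, then

$$[R^t+r^t]_+=(t+1)[X-z_t]_+,\qquad z_t=\frac{t\bar c_t+c_t}{t+1}\in[\bar c_t,S).$$

So $c_{t+1}=M(z_t)\ge\bar c_t$, which yields the claim at $t+1$.

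Next we show that $M(z)\le\max\{z,2S/3\}+4$. Put $j=\lceil\max\{z,2S/3\}\rceil$. The bound is trivial if $j\ge S$, so assume $j<S$. The function $M$ is nondecreasing, because $[X-z']_+/[X-z]_+$ is nondecreasing in $X>z$ when $z'>z$. From $j$ on, consecutive binomial probabilities have ratio at most $1/2$. Comparing likelihood ratios gives

$$M(z)\le M(j)\le j+\frac{\sum_{i\ge1}i^22^{-i}}{\sum_{i\ge1}i2^{-i}}=j+3.$$

Put $d_t=[c_t-2S/3]_+$. Then $d_1=0$ and

$$d_{t+1}\le\frac{d_1+\dots+d_t+d_t}{t+1}+4 .$$

Let $\theta_t=\sum_{i<t}1/i$, so that $\sum_{\tau\le t}\theta_\tau=t\theta_t-(t-1)$. Induction gives $d_t\le5\theta_t$, since

$$d_{t+1}\le5\theta_t-5\,\frac{t-1}{t+1}+4\le5\theta_t+\frac5t .$$

The last inequality is equivalent to $t^2-4t+5\ge0$. Thus $c_t\le2S/3+5(1+\ln t)$. A $1/6$-optimal output requires some $c_t\ge5S/6$, and hence $\ln t\ge S/30-1$. $\blacksquare$

### A.5 Proof of Theorem 6

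By (5), large regrets accumulated early slow down all later learning. We build a chain of decisions, each of which accumulates regret in matching pennies while the previous one is being learned.

**Lemma 8.** Two players use the CFR rule simultaneously in the game with payoff $aa'$ to the first player, where $a,a'\in\{\pm1\}$. In iteration 1 only, the first player's regret for action $a$ receives an extra term $12a$. Then the Euclidean norm $\rho_T$ of her positive regrets is $\Omega(\sqrt T)$.

*Proof.* Let $s_t,s'_t$ be the expected signs played. Put

$$g_t=12+\sum_{\tau\le t}s'_\tau,\qquad h_t=\sum_{\tau\le t}s_\tau,\qquad C_t=\sum_{\tau\le t}s_\tau s'_\tau .$$

The regrets for $\pm1$ are $\pm g_t-C_t$ for the first player and $\mp h_t+C_t$ for the second. So $s_{t+1}$ has the sign of $g_t$, and $s'_{t+1}$ has the sign of $-h_t$.

The norms $\rho_t,\rho'_t$ of the two players' positive regrets never decrease, with $\rho_1=12$ and $\rho'_2=1$. If both regrets of the first player are positive, then $C_t<0$. In that case the second player has exactly one positive regret, and $|s'_{t+1}|=1$. Otherwise $|s_{t+1}|=1$.

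We have $\rho_t^2\le144+4t$ and $(\rho'_t)^2\le4t$. Hence, for $t\le T$,

$$|g_t|+|h_t|=(|g_t|-C_t)+(|h_t|+C_t)\le\rho_t+\rho'_t\le B:=\lceil15\sqrt T\rceil .$$

Suppose $|g_t|>1$ throughout an interval $[t_1,t_2]\subseteq[1,T]$. Then $g$ keeps its sign there, so $h$ is monotone and $\sum|s_{t+1}|\le2B$, summing over $t_1\le t<t_2$. Since $h$ is monotone, $s'$ changes sign at most once, so $\sum|s'_{t+1}|\le4B$. As $|s_{t+1}|+|s'_{t+1}|\ge1$, we get $t_2-t_1\le6B$.

Now suppose $|g_t|\le1$. Both regrets of the first player are then at least $\rho_t/\sqrt2-2\ge\rho_t/2$. Each changes by at most $2$ per iteration, so both stay positive for the next $\lfloor\rho_t/5\rfloor\ge\rho_t/10$ iterations. In each of these iterations, $|s'|=1$ and the increment is orthogonal to the regret vector. So $\rho^2$ grows by $2(s')^2(1+s^2)\ge2$. In total $\rho^2$ grows by at least $\rho_t/5$, and $\rho$ grows by at least $1/11$.

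Every $8B$ consecutive iterations up to $T$ contain such an increase. Hence $\rho_T\ge12+\lfloor T/(8B)\rfloor/11=\Omega(\sqrt T)$. $\square$

**The game.** Choose $\lambda\in(0,1/2)$ and an integer $L$ with $(1-2^{-L})\kappa>1-\eta$, where $\kappa=1-H_2(\lambda)$.

Chance draws $j\in\{1,\dots,L\}$ uniformly and shows it to both members. It also shows member 1 a state $i$, which is $0$ with probability $1/2$ and otherwise uniform in $\{1,\dots,S\}$. Member 1 plays $a\in\{\pm1\}$. Member 2 sees $a$ and makes a move that does not affect the payoff.

The opponent does not see the team's moves. She is told which of the following modes applies.

- *Pennies* (probability $1/2$ when $i=0$). She sees $j$ and plays $a'\in\{\pm1\}$. The payoff is $aa'$.
- *Start* (probability $1/2$ when $i=0$). She chooses between the payoffs $0$ and $24(2+a)$.
- *Test* (when $i\ge1$). Without seeing $i$ or $j$, she visits stages $m=1,\dots,L$. At each stage she chooses *punish*, *reward* or *continue*. The first two end the game. If $m=j$ and $a=-1$, their payoffs are $-\lambda^m$ and $+\lambda^m$ respectively, and otherwise they are $0$. Continuing past stage $L$ gives $0$.

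The payoffs lie in $[-1,72]$. Rescaling them to $[0,1]$ does not change the iterates.

The value is $0$. The team secures it by playing uniformly in state $0$ and $+1$ elsewhere. The opponent secures it by playing uniformly in Pennies, choosing $0$ in Start and always continuing in Test.

**The dynamics.** Every standard representation has, for each $j$, an initial decision point $J_j$ with $2^{S+1}$ prescriptions. Let $e_j^t$ be the expected fraction of the states $1,\dots,S$ to which $x^t$ prescribes $-1$ at $J_j$. Let $\tau_j$ be the first iteration with $e_j^t<\lambda$, and put $\tau_0=1$.

In Start, the opponent chooses $0$ from iteration 2 on. In iteration 1, her uniform choice supplies the extra term of Lemma 8 at every $J_j$.

In Test, *punish* and *reward* cancel in iteration 1. After that iteration, only *punish* has positive regret at each stage. Up to a common factor, at stage $m$ her utility is $\lambda^me_m^t$ for *punish* and at most $\lambda^{m+1}$ for the other actions. So she plays *punish* at stage $m$ with probability $1$ in iterations $2,\dots,\tau_m$.

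Consequently, for $0\le m<L$, Test contributes nothing to the utilities at $J_{m+1}$ in iterations $1,\dots,\tau_m$. During that time the regrets at $J_{m+1}$ depend only on the sign prescribed to state $0$, and they evolve as in Lemma 8, up to scale. It follows that $\tau_{m+1}>\tau_m$ and that $\|P^{\tau_m}\|\ge c\sqrt{\tau_m}$ at $J_{m+1}$, where $c>0$ depends only on $L$. If $\tau_m$ is infinite, so is $\tau_{m+1}$.

Applying (5) and (7) at iteration $\tau_{m+1}$ gives

$$\tau_{m+1}^2\ge c^2\,\tau_m\,2^{\kappa S}.$$

Therefore $\log_2\tau_L\ge(1-2^{-L})\kappa S-O(1)$, which exceeds $(1-\eta)S$ for large $S$.

Before iteration $\tau_L$, the average strategy has $e_L\ge\lambda$. By continuing to stage $L$ and punishing there, the opponent holds the team to at most $-\lambda^{L+1}/(2L)$. After rescaling, the theorem holds with $\varepsilon=\lambda^{L+1}/(200L)$. $\blacksquare$

### A.6 Proof of Theorem 7

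Team payoffs lie in $[-4,2]$, and we divide by $6$ when applying Theorem 1. In Steps 1–3 we compute with independent uniform cards in $[0,1]$. Each conditional payoff there is computed for threshold or uniform strategies of the other players, and it differs from its discrete counterpart by $O(1/k)$, uniformly in the card. The opponent's card is $w$.

**Step 1: the initial spread.** Suppose player 1 holds the top card and all later team actions are uniform.

Betting earns $1$ plus the probability that the opponent calls. A uniform opponent calls with probability $1/2$. A best response to uniform team play calls whenever $w>1/2$, because both $6w^2-2$ and $5w-2$ then exceed the payoff $-1$ for folding. So betting earns at least $3/2-o(1)$.

Now let player 1 check. If player 2 bets, the team earns $1$ when the opponent folds and $2-5w/2$ when she calls. If player 2 checks, the team earns $1$ when she checks and $1-5w/4$ when she bets. Against any opponent, checking therefore earns at most

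$$\tfrac12+\tfrac12\int_0^1\max\{1,\,2-5w/2\}\,dw+o(1)=1.1+o(1).$$

The difference is at least $1/3$ for large $k$. By (2), $\gamma_J\ge1/(72k)$ at the first decision.

**Step 2: the value is at least $-0.11-o(1)$.** Let both members never bet, and call exactly with cards above $1/2$. The opponent earns $3w^2-1$ by checking, which integrates to $0$. By betting, she earns $-1$ if $w\le1/2$ and $6w^2-w-2$ otherwise. Her best-response value is

$$\int_0^1[3w^2-w-1]_+\,dw=\frac{13\sqrt{13}-35}{108}<0.11 .$$

**Step 3: always betting earns at most $-0.198+o(1)$.** Suppose player 1 always bets, and player 2 holds $b$.

If player 2 folds, let the opponent call when $w>1/5$. She earns $-\frac15+\int_{1/5}^1(5w-2)\,dw=\frac35$.

If player 2 calls, let her call when $w>\theta=4/7$. She earns

$$-\theta+\int_\theta^1\big(6w\,\mathbf 1[w>b]-2\big)\,dw=1+\theta-3\max\{b,\theta\}^2\le\tfrac{29}{49}<\tfrac35 .$$

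Whatever player 2 does, the opponent thus earns at least

$$\int_0^1\big(1+\theta-3\max\{b,\theta\}^2\big)\,db=\theta-2\theta^3=\tfrac{68}{343}>0.198 .$$

**Step 4: an evenly spread betting set is exploitable.** Return to the game with $k$ cards. Let $y$ follow Step 3 after an opening bet, and follow an optimal opponent strategy after an opening check. Fix a joint pure plan in which player 1 bets with the set of cards $B$. Define

$$\operatorname{disc}(B)=\frac1k\max_{j\le k}\Big|\sum_{a\le j}\big(\mathbf 1_B(a)-\tfrac12\big)\Big| .$$

Keep the plan of player 2 fixed. Let $f_{\rm bet}(a)$ be the team's payoff against $y$ when player 1 holds $a$ and bets. Let $f_{\rm check}(a)$ be the payoff when she holds $a$, checks and continues optimally.

The average of $f_{\rm bet}$ is at most $-0.198+o(1)$, by Step 3. The average of $f_{\rm check}$ is the payoff of a joint plan that always opens with a check, so it is at most $v$.

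Couple the deals in which player 1 holds $a$ and $a+1$ by exchanging these two cards. For any fixed choice of her actions, the play and the payoff agree unless another player holds the exchanged card. That event has probability $2/(k-1)$. So each of the two functions changes by at most $12/(k-1)$ between consecutive cards. For $f_{\rm check}$, this holds for each continuation and hence for their maximum.

Each function therefore has total variation at most $12$ and absolute value at most $4$. Summation by parts gives, for either function $f$,

$$\Big|\frac1k\sum_a\big(\mathbf 1_B(a)-\tfrac12\big)f(a)\Big|\le16\operatorname{disc}(B).$$

The plan thus earns at most $\frac12v-0.099+32\operatorname{disc}(B)+o(1)$ against $y$. By Step 2, this is at most

$$v-0.044+32\operatorname{disc}(B)+o(1), \tag{9}$$

uniformly over plans.

**Step 5: the betting set stays evenly spread.** Put $\zeta=10^{-4}$. For a uniform set $B$, Hoeffding's inequality and a union bound give

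$$\Pr[\operatorname{disc}(B)>\zeta]\le2k\,e^{-2\zeta^2k}.$$

Let $T\le e^{\zeta^2k/4}$. By Step 1 and Theorem 1, every output is $(216k)^2e^{\zeta^2k}$-smooth at the first decision. Under such an output, $\operatorname{disc}(B)>\zeta$ has probability $o(1)$. Averaging (9), the output earns at most

$$v-0.044+0.0032+o(1)<v-\tfrac1{25}$$

against $y$ for all large $k$. $\blacksquare$
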